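# Learning to Cache at the Minimax Rate: Demands That Vary Across Time and Base Stations

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded (fractional) caching is studied in a connected network of $M$ small-cell base stations (sBSs). Each sBS has room for $C$ files and receives at most $K$ requests in each of $T$ slots. Popularities follow an arbitrary hidden process. Given its state, demands at different sBSs are assumed to be uncorrelated, with variance at most their mean. The benchmark is a genie that knows this state.

Suppose that the genie's caches change by a total of $D$ files over time, and differ by a total of $S$ files across links weighted by effective resistance. It is shown that on every connected graph the minimax number of lost hits is
$$\min\Big\{MKT,\ KD+\sqrt{KD\,(T+S/C)}\Big\}$$
up to polylogarithmic factors. The lower bound assumes equal file sizes, integer $C$, at least $2C$ files, $D\ge 2MC$ and $S\le 2MCT$. The upper bound holds even if messages, of unrestricted size, travel only one link per slot. This policy is obtained non-constructively. For networks that can coordinate within a slot, an explicit algorithm attains the rate without knowing $D$ or $S$.

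## I. Introduction

A small cell sees few requests, so popularity may change before the cell has learned it. Older requests and the requests of other cells supply more data, but either may describe a different population. Krishnendu et al. [1] address this by weighting caching strategies across time and sBSs. Their guarantee contains a temporal discrepancy and a spatial mismatch, which are estimated in order to choose the weights. They leave open how demands should be weighted and what a federated method can guarantee. Behind both questions is a more basic one: how many hits must a network lose when its best caches vary across both time and space?

Existing results cover parts of this question. Regret against a fixed cache is well understood [2]–[4]. For a single learner with a moving benchmark, the optimal regret is the square root of the horizon times the path length [5], and a caching version appears in [6]. A bound of this type at each sBS gives order $\sqrt{KD\cdot MT}$ for the network. The benefit of pooling locations was studied for a shot-noise model in [7].

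Multitask online learning [8], [9] exploits similarity between agents, but against benchmarks that are fixed in time. When messages take time to travel, known bounds involve cluster diameters [10] or the spectral gap [11]. Diameter-dependent costs also appear in recent work on non-stationary decentralized bandits [12]. Closest in structure is the work of Herbster and Robinson [13] on graph labelings that change over time. They give mistake bounds for a central learner that is queried at one vertex per trial.

In this paper the question is settled up to logarithmic factors, under the demand model of Section II. The main contributions are as follows.

- A policy that communicates over one link per slot is shown to exist with regret $\tilde O\big(KD+\sqrt{KD(T+S/C)}\big)$ (Theorem III.1). The number $MT$ of caching decisions is thus replaced by $T+S/C$. Neither the diameter nor the spectral gap appears.
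- A matching lower bound is proved on every connected graph, even for centralized policies, under the conditions listed in the abstract (Theorem III.2). Policies that do not communicate can be worse by a factor $\sqrt M$, up to logarithms.
- For networks that coordinate within a slot, an explicit algorithm attains the rate without knowing $D$ or $S$ (Theorem III.4).

Several tools are borrowed. The reduction of a graph to a line through a random spanning tree comes from [14], [15], and dyadic blocks on that line are used in [13]. Wavelet representations of a benchmark appear in [16], and linearly penalized mirror descent with many step sizes appears in [17]. Bounding Bayesian regret by entropy and then applying the minimax theorem follows [18], [19]. The main new step removes communication delay one scale at a time, losing a factor of only $1+O(1/\log(2MT))$ per scale.

## II. System Model

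The $M$ sBSs are the vertices of a connected graph $G$ with hop distance $\operatorname{dist}$. The library has $N$ files of sizes $L_f\in(0,1]$. Every cache has capacity $C$, where $1\le C\le N$.

In slot $t\in\{1,\dots,T\}$, sBS $b$ observes a demand vector $x_{b,t}\in\mathbb Z_{\ge0}^N$ whose entries sum to at most an integer $K\ge1$. The demands are adapted to a filtration $(\mathcal H_t)$, which may contain hidden variables, and they do not depend on the caching decisions. The popularity is $\mu_{b,t}:=\mathbb E[x_{b,t}\mid\mathcal H_{t-1}]$.

**Assumption A.** For every $f$ and $t$, conditionally on $\mathcal H_{t-1}$, the demands $x_{b,f,t}$ of different sBSs are pairwise uncorrelated, and $x_{b,f,t}$ has variance at most $\mu_{b,f,t}$.

This holds if users choose independently given the current state, and each requests at most one file. The popularities themselves may be non-stationary and arbitrarily correlated across time and sBSs. They may also react to past requests.

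Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $c$ denotes a positive absolute constant that may change between occurrences, and
$$\Lambda:=4\log(2MNKT).$$

### A. Caching Policy

As in [1], any fraction of a file can be stored, and caches are refilled between slots. The set of strategies is
$$\mathcal C:=\Big\{y\in\mathbb R^N:\ 0\le y_f\le L_f,\ \sum_f y_f\le C\Big\}.$$
Strategy $y$ earns $\langle x_{b,t},y\rangle$ hits.

Let $\mathcal Z_{b,t}$ be the $\sigma$-field generated by all demands $x_{b',s}$ with
$$s\le t-\max\{1,\operatorname{dist}(b,b')\}.$$
This is what sBS $b$ knows if neighbors exchange their data once per slot. A policy $\pi=(\pi_{b,t})$ is *one-hop* if each $\pi_{b,t}$ is $\mathcal Z_{b,t}$-measurable. It is *centralized* if $\pi_{b,t}$ may depend on all demands before slot $t$ and on independent randomness.

### B. Problem Statement

A *reference* is an array $u=(u_{b,t})$ of strategies in which $u_{b,t}$ is $\mathcal H_{t-1}$-measurable. The regret of a policy or a reference is
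$$\operatorname{Reg}(u):=\mathbb E\sum_{b,t}\Big[\max_{y\in\mathcal C}\langle\mu_{b,t},y\rangle-\langle\mu_{b,t},u_{b,t}\rangle\Big].$$
A *genie* is a reference with zero regret. The problem is to make the regret small without knowing the law of the demands.

## III. Regret of Online Distributed Coded Caching

The next two quantities play the roles of discrepancy and mismatch in [1]. Here they are measured in cache contents, so a popularity change that leaves the best cache unchanged is not charged.

**Definition (Turnover).** With $u_{b,0}:=0$,
$$D(u):=\mathbb E\sum_{b}\sum_{t=1}^T\|u_{b,t}-u_{b,t-1}\|.$$

**Definition (Mismatch).** Let $r_{bb'}\le1$ be the effective resistance across the edge $bb'$ when every edge is a unit resistor. Then
$$S(u):=\mathbb E\sum_{t=1}^T\sum_{bb'\in E(G)}r_{bb'}\|u_{b,t}-u_{b',t}\|.$$

By Kirchhoff's theorem, $r_{bb'}$ is the probability that a uniformly random spanning tree contains $bb'$ [20]. Hence $\sum_{bb'}r_{bb'}=M-1$ and $S(u)\le2C(M-1)T$. Since $r_{bb'}\le 1$, all upper bounds below also hold for the unweighted mismatch.

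The main result follows. It is proved in Section V.

**Theorem III.1.** For every connected $G$ and every $\eta\in(0,1/K]$, there is a one-hop policy $\pi$ such that, for every demand process satisfying Assumption A and every reference $u$,
$$\operatorname{Reg}(\pi)\le2\operatorname{Reg}(u)+c\left[\Lambda^5\,\frac{D(u)+1}{\eta}+\Lambda^2\eta K\Big(T+\frac{S(u)}C\Big)\right].\tag{1}$$
If the joint law of the demands and $u$ is known, the policy $\pi_{b,t}=\mathbb E[u_{b,t}\mid\mathcal Z_{b,t}]$ satisfies (1) for that $u$ and all such $\eta$.

Let $\mathcal P(D,S)$ be the class of demand processes that satisfy Assumption A and have a genie $u$ with $D(u)\le D$ and $S(u)\le S$. Define
$$\Psi(D,S):=\min\Big\{MKT,\ KD+\sqrt{KD\,(T+S/C)}\Big\}.$$

**Theorem III.2.** Let $G$ be connected, let all $L_f=1$, and let $C$ be an integer with $N\ge2C$. Let $D\ge2MC$ and $0\le S\le2MCT$.

1. Every centralized policy has regret at least $c\,\Psi(D,S)$ on some process in $\mathcal P(D,S)$.
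2. If also $D\le2MCT$, every policy in which each sBS uses only its own demands has regret at least $c\min\{MKT,\sqrt{KDMT}\}$ on some process in $\mathcal P(D,0)$.

Taking $u$ to be the genie in (1), optimizing $\eta$, and using the trivial bound $MKT$ gives the following.

**Corollary III.3.** Under the hypotheses of Theorem III.2, the minimax regret over $\mathcal P(D,S)$ lies between $c\,\Psi(D,S)$ and $c\,\Lambda^5\Psi(D,S)$. This holds both for one-hop policies and for centralized policies.

Three consequences are worth noting.

First, the network pays for sampling noise as if it had $1+S/(CT)$ caches instead of $M$. For example, place the sBSs along a road, divided into a bounded number of moving regions that each have their own best cache. Then $S=O(CT)$. When $KD\le T$, cooperation gains a factor $\sqrt M$ up to logarithms, although a message needs $M-1$ slots to cross the network.

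Second, the per-slot problem posed in [1] is to maximize the expected hits given the data at the sBS. When these data are $\mathcal Z_{b,t}$, its solution does at least as well as any one-hop policy. It therefore satisfies (1).

Third, a genie may fluctuate between files of nearly equal popularity. In that case (1) can be applied to a steadier reference, at the price of twice that reference's regret.

### A. Algorithm for Coordinated Caching

The algorithm writes each cache as a sum of corrections shared by blocks of sBSs. Put $\beta:=(2MNKT)^{-2}$, and for $a,a'\ge0$ define
$$\operatorname{kl}(a'\|a):=(a'+\beta)\log\frac{a'+\beta}{a+\beta}-a'+a.$$
For $y\in\mathcal C$, let $y_0:=C-\sum_{f=1}^Ny_f$ be the unused space. The vector of constraint slacks is
$$s(y):=(y_0,\ y_1,\dots,y_N,\ L_1-y_1,\dots,L_N-y_N).$$
Set $\operatorname{KL}(y'\|y):=\sum_i\operatorname{kl}(s_i(y')\|s_i(y))$.

Draw a uniformly random spanning tree, and number the sBSs $1,\dots,M$ along it as in Lemma V.2. Let $J:=\lceil\log_2M\rceil$. A *block* is a dyadic subinterval of $\{1,\dots,2^J\}$.

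There is one weight $a_e\in[0,1]$ for each tuple $e=(I_e,f_e,\eta_e,\sigma_e)$. Here $I_e$ is a block, $f_e$ is a file, $\sigma_e=\pm1$, and $\eta_e=2^{-k}/K$ for an integer $0\le k\le\lceil\log_2(2MT)\rceil$. Define
$$y_{b,f}(a):=\sum_{e:\ b\in I_e,\ f_e=f}\sigma_ea_e,\qquad P(a):=\frac KC\sum_e\eta_ea_e,$$
$$B(a'\|a):=2K\sum_b\operatorname{KL}\big(y_b(a')\|y_b(a)\big)+\sum_e\frac{|I_e|}{\eta_e}\operatorname{kl}(a'_e\|a_e).$$
Let $\mathcal A$ be the polytope of weight vectors with $y_b(a)\in\mathcal C$ for every sBS $b$.

**Algorithm 1 (Multiscale cache placement).** Start with $a_1=0$. In each slot $t$:

1. Each sBS $b$ stores $\pi_{b,t}=y_b(a_t)$ and observes $x_{b,t}$.
2. The network computes
$$a_{t+1}=\arg\max_{a\in\mathcal A}\Big\{\sum_b\langle x_{b,t},y_b(a)\rangle-P(a)-B(a\|a_t)\Big\}.$$

Each update is a convex program in $O(MN\Lambda)$ variables.

**Theorem III.4.** Under Assumption A, the centralized Algorithm 1 satisfies, for every reference $u$,
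$$\operatorname{Reg}(\pi)\le2\operatorname{Reg}(u)+c\Lambda^2K(D(u)+1)+c\Lambda^{3/2}\sqrt{K(D(u)+1)\big(T+S(u)/C\big)}.$$

This answers the question of how to choose the weights, up to logarithmic factors in the worst case. A correction responds to the average demand of its block, and the penalty $P$ removes corrections that are supported only by noise. The extent of pooling is thereby selected separately for each file and location.

## IV. Remarks and Future Directions

Under Assumption A, turnover and mismatch determine the worst-case cost of learning to cache up to polylogarithmic factors, in the parameter range of Theorem III.2. The graph enters only through the mismatch.

The one-hop policy is obtained from the minimax theorem. It depends on $\eta$, and it assumes that all demands are forwarded. Algorithm 1 is explicit and needs no tuning to the demands, but it requires coordination within a slot. An efficient one-hop algorithm with short messages remains open, as do the exact logarithmic factors. No guarantee is claimed for the particular federated heuristic of [1].

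## V. Proof of Theorem III.1

### A. Preliminaries

Write $z=(b,t)$ and $\nu:=K/C$.

The function $\operatorname{kl}$ is the Bregman divergence of the convex function $\phi(a)=(a+\beta)\log(1+a/\beta)-a$. On $[0,N]$ one has $0\le\phi'\le\Lambda$. The maximum of $g(a'-a)-\operatorname{kl}(a'\|a)$ over $a'>-\beta$ is $(a+\beta)(e^g-1-g)$. Hence
$$g(a'-a)\le\operatorname{kl}(a'\|a)+g^2(a+\beta)\qquad(|g|\le1).\tag{2}$$
Taking $g=\pm\varepsilon$ with $0<\varepsilon\le1$ gives
$$|a'-a|\le\varepsilon^{-1}\operatorname{kl}(a'\|a)+\varepsilon(a+\beta).\tag{3}$$
The map $s$ is affine, and $\|s(y)-s(y')\|\le3\|y-y'\|$.

The first lemma splits the demand into a part for which the genie is exactly optimal and a noise of small variance.

**Lemma V.1.** There is a decomposition $x_z=h_z+n_z$, and there are functions $\ell_z(y)=\sum_ig_{z,i}s_i(y)$ with $0\le g_{z,i}\le K$, such that:

(a) $\ell_z(y)-\ell_z(y')=\langle h_z,y'-y\rangle$.

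(b) $\operatorname{Reg}(u)=\mathbb E\sum_z\ell_z(u_z)$ for every reference $u$.

(c) $|n_{b,f,t}|\le K$. For fixed $f$ and $t$, conditionally on $\mathcal H_{t-1}$, the variables $n_{b,f,t}$ are centered and pairwise uncorrelated, with variances at most $\nu$.

*Proof.* Fix $z$ and drop it from the notation. Let $\theta\ge0$ be the least number with $\sum_{f:\mu_f>\theta}L_f\le C$. If $\theta>0$, the files with $\mu_f\ge\theta$ have total size more than $C$, so there are more than $C$ of them. Thus $\theta\le\nu$. Define
$$\ell(y):=\theta y_0+\sum_{f:\mu_f\le\theta}(\theta-\mu_f)y_f+\sum_{f:\mu_f>\theta}\Big(1-\frac\theta{\mu_f}\Big)x_f(L_f-y_f).$$
Then (a) holds with $h_f=\mu_f$ when $\mu_f\le\theta$, and $h_f=\theta+(1-\theta/\mu_f)x_f$ otherwise.

In these two cases $n_f$ equals $x_f-\mu_f$ and $(\theta/\mu_f)(x_f-\mu_f)$, respectively. Both have conditional variance at most $\theta$. With Assumption A, this gives (c).

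The conditional mean of $\ell(y)$ is nonnegative on $\mathcal C$ and affine with gradient $-\mu$. It vanishes at the strategy that stores all files with $\mu_f>\theta$ and, if $\theta>0$, fills the remaining space with files having $\mu_f=\theta$. It therefore equals $\max_{y'\in\mathcal C}\langle\mu,y'-y\rangle$, which gives (b). ∎

The next ordering is classical [21], [14].

**Lemma V.2.** Given a spanning tree of $G$, the sBSs can be numbered so that $\operatorname{dist}(b,b+1)\le3$ and, for all vectors $v_b$,
$$\sum_{b<M}\|v_{b+1}-v_b\|\le2\sum_{bb'\text{ in the tree}}\|v_b-v_{b'}\|.$$

*Proof.* Walk around the tree in depth-first order. List a vertex of even depth at its first visit, and a vertex of odd depth at its last visit.

The root is listed at time $0$. After that, each move from odd to even depth lists exactly one vertex: its endpoint if the move goes down, and its starting point if it goes up. So the $k$-th vertex after the root is listed at time $2k-1$ or $2k$. This proves the distance bound. The second claim holds because the walk uses each edge twice. ∎

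Fix a tree and this numbering. A *field* is an array of vectors $v_z\in\mathbb R^N$ on the window $\{1,\dots,M\}\times\{1,\dots,T\}$, extended by zero to $\mathbb Z^2$. With sums over $\mathbb Z^2$, put
$$V_{\rm time}(v):=\sum_{b,t}\|v_{b,t}-v_{b,t-1}\|,\qquad V_{\rm space}(v):=\sum_{b,t}\|v_{b,t}-v_{b-1,t}\|.$$
For a reference $u$,
$$\mathbb EV_{\rm time}(u)\le2D(u),\qquad\mathbb EV_{\rm space}(u)\le2CT+2S(u).\tag{4}$$
The second expectation includes an average over a uniformly random spanning tree.

For a block $I$, let $\bar v_{I,t}$ be the average of $v_{b,t}$ over $b\in I$. Put $\hat v_{I,t}:=\bar v_{I,t}-\bar v_{\operatorname{parent}(I),t}$, with $\hat v_{I,t}:=\bar v_{I,t}$ for the largest block. Then $v_{b,t}=\sum_{I\ni b}\hat v_{I,t}$, and
$$\sum_{I,t}|I|\,\|\hat v_{I,t}-\hat v_{I,t-1}\|\le(2J+1)V_{\rm time}(v),\qquad\sum_{I,t}\|\hat v_{I,t}\|\le(J+1)V_{\rm space}(v).\tag{5}$$

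The first bound is the triangle inequality at each level. For the second, two siblings $I,I'$ together contribute $\|\bar v_{I,t}-\bar v_{I',t}\|$. This is at most the spatial variation inside their parent. The largest block contributes at most $\max_b\|v_{b,t}\|$, which is at most the spatial variation in slot $t$.

**Lemma V.3.** Let $v$ be a random field with entries in $[-2,2]$, depending arbitrarily on the demands. For $0<\eta\le1/K$,
$$\mathbb E\Big|\sum_z\langle n_z,v_z\rangle\Big|\le\frac{2\Lambda^2}\eta\,\mathbb EV_{\rm time}(v)+\Lambda\eta\nu\,\mathbb EV_{\rm space}(v)+1.$$

*Proof.* Put $n_{I,f,t}:=\sum_{b\in I}n_{b,f,t}$. Each variable $\pm\eta n_{I,f,t}/|I|$ is conditionally centered and lies in $[-1,1]$. By Lemma V.1(c) and $e^w\le1+w+w^2$ on $[-1,1]$, its conditional exponential moment is at most $\exp(\eta^2\nu/|I|)$.

Markov's inequality and a union bound give
$$\Big|\sum_{t\in Q}n_{I,f,t}\Big|\le\frac{\Lambda|I|}\eta+\eta\nu|Q|\tag{6}$$
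for all $I$, $f$ and time intervals $Q$, except with probability $8MNT^2e^{-\Lambda}$. The sum in the lemma is at most $2MNKT$ in absolute value, so the exceptional event contributes at most $1$.

Let $(w_t)$ be a scalar sequence supported on $\{1,\dots,T\}$. Write $w_t^\pm=\int_0^\infty\mathbf 1\{\pm w_t>r\}\,dr$, and apply (6) to each maximal interval of each level set. The number of these intervals integrates to at most the total variation of $w$. Thus
$$\Big|\sum_tw_tn_{I,f,t}\Big|\le\frac{\Lambda|I|}\eta\sum_t|w_t-w_{t-1}|+\eta\nu\sum_t|w_t|.$$
Take $w_t=\hat v_{I,f,t}$, sum over $I$ and $f$, and use (5) with $J+1\le\Lambda$. ∎

The last lemma separates a change of strategy into a relatively small part and a remainder controlled by entropy.

**Lemma V.4.** For $0<\varepsilon\le1$ there are maps $\delta,\Gamma:\mathcal C^2\to\mathbb R^N$ with $y'-y=\delta(y,y')+\Gamma(y,y')$ such that:

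(a) $|\delta_f|\le\varepsilon\min\{y_f,L_f-y_f\}$ and $|\sum_{f=1}^N\delta_f|\le\varepsilon y_0$.

(b) $|\Gamma_f|\le1$ and $\|\Gamma\|\le2\varepsilon^{-1}\operatorname{KL}(y'\|y)+2(N+1)\beta$.

(c) $\|\Gamma(y,y')-\Gamma(\tilde y,\tilde y')\|\le10\big(\|y-\tilde y\|+\|y'-\tilde y'\|\big)$.

*Proof.* Work in $\mathbb R^{N+1}$ by including the coordinate $y_0$. Then $\Delta:=y'-y$ sums to zero. Put $\rho_0:=y_0$ and $\rho_f:=\min\{y_f,L_f-y_f\}$. Let $q_i$ be $\Delta_i$ clipped to $[-\varepsilon\rho_i,\varepsilon\rho_i]$. With $r:=\min\{\|q^+\|,\|q^-\|\}$ and $0/0:=0$, define
$$\delta:=r\frac{q^+}{\|q^+\|}-r\frac{q^-}{\|q^-\|},\qquad\Gamma:=\Delta-\delta.$$
Coordinate $0$ is discarded at the end.

The vector $\delta$ sums to zero, and each $\delta_i$ lies between $0$ and $q_i$. This gives (a) and $|\Gamma_f|\le1$. Further,
$$\|q-\delta\|=\Big|\sum_iq_i\Big|\le\|\Delta-q\|.$$
So $\|\Gamma\|\le2\sum_i(|\Delta_i|-\varepsilon\rho_i)^+$. Applying (3) to the slack that defines $\rho_i$ gives (b).

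For (c), let $d:=\|y-\tilde y\|+\|y'-\tilde y'\|$, measured in $\mathbb R^N$. In $\mathbb R^{N+1}$ one has $\|\Delta-\tilde\Delta\|\le2d$. Also $\|q-\tilde q\|\le2d$, because $|q_i-\tilde q_i|\le\max\{|\Delta_i-\tilde\Delta_i|,|\rho_i-\tilde\rho_i|\}$.

For nonnegative vectors $w,\tilde w$ with $0\le r\le\|w\|$ and $0\le\tilde r\le\|\tilde w\|$,
$$\Big\|r\frac w{\|w\|}-\tilde r\frac{\tilde w}{\|\tilde w\|}\Big\|\le|r-\tilde r|+2\|w-\tilde w\|.$$
Apply this to the positive and negative parts, and use $|r-\tilde r|\le\|q-\tilde q\|$. The result is $\|\delta-\tilde\delta\|\le4\|q-\tilde q\|\le8d$, and (c) follows. ∎

### B. The case of a known law

Fix a demand process and a reference $u$. Let $\pi_z:=\mathbb E[u_z\mid\mathcal Z_z]$. This policy does not depend on the tree. It is compared with posterior means that see progressively more data, including future demands.

Put $m:=\lceil\log_2\max\{M,T\}\rceil$, so that $m+1\le\Lambda$, and let $\varepsilon:=1/(4m+4)$. For $0\le j\le m$, partition $\mathbb Z^2$ into nested dyadic squares of side $2^j$, with the whole window inside one square of level $m$.

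Let $\mathcal O_j(z)$ be generated by all $\mathcal Z_{b',t'+1}$ with $(b',t')$ in the window and in the level-$j$ square containing $z$. For $z$ in the window, put $\mathcal O_{-1}(z):=\mathcal Z_z$. These $\sigma$-fields increase with $j$, and $x_z$ is $\mathcal O_0(z)$-measurable.

Since $\mathcal Z_{b',s}\subseteq\mathcal Z_{b,s+\operatorname{dist}(b,b')}$, Lemma V.2 gives, in the window,
$$\mathcal Z_{b,t}\subseteq\mathcal O_{j-1}(b,t)\subseteq\mathcal O_j(b,t)\subseteq\mathcal Z_{b,\,t+4\cdot2^j}.\tag{7}$$
Define
$$y^j_z:=\mathbb E[u_z\mid\mathcal O_j(z)]\in\mathcal C,\qquad R_j:=\mathbb E\sum_z\ell_z(y^j_z)\ge0,$$
where the sum is over the window. Then $R_{-1}=\operatorname{Reg}(\pi)$. Finally, put
$$\bar D:=1+\mathbb EV_{\rm time}(u),\qquad\bar S:=\mathbb EV_{\rm space}(u),\qquad\Xi:=\Lambda^4\bar D/\eta+\Lambda\eta\nu\bar S.$$

**Step 1: the information gained at one scale.** For $0\le j\le m$,
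$$\mathbb E\sum_z\operatorname{KL}(y^j_z\|y^{j-1}_z)\le12\cdot2^j\Lambda\bar D.\tag{8}$$
To prove this, fix $b$ and a slack index $i$. Write $U_t:=s_i(u_{b,t})$ and $\tau:=4\cdot2^j$.

The linear term of the Bregman divergence has mean zero. So the contribution of slot $t$ is $\mathbb E\phi(s_i(y^j_z))-\mathbb E\phi(s_i(y^{j-1}_z))$. By (7) and Jensen's inequality, this is at most
$$\mathbb E\phi\big(\mathbb E[U_t\mid\mathcal Z_{b,t+\tau}]\big)-\mathbb E\phi\big(\mathbb E[U_t\mid\mathcal Z_{b,t}]\big).$$
Outside $\{1,\dots,T\}$, $U_t$ equals the constant $s_i(0)$. One may therefore sum over $t\in\mathbb Z$ and shift the index in the first term. This gives
$$\sum_t\mathbb E\Big[\phi\big(\mathbb E[U_{t-\tau}\mid\mathcal Z_{b,t}]\big)-\phi\big(\mathbb E[U_t\mid\mathcal Z_{b,t}]\big)\Big]\le\Lambda\tau\sum_t\mathbb E|U_t-U_{t-1}|.$$
Summing over $i$ and $b$ proves (8).

**Step 2: the largest scale.** Since $x_z$ is $\mathcal O_m(z)$-measurable, $\mathbb E\langle x_z,u_z-y^m_z\rangle=0$. By Lemma V.1,
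$$R_m-\operatorname{Reg}(u)=-\mathbb E\sum_z\langle n_z,u_z-y^m_z\rangle.$$
The $\sigma$-field $\mathcal O_m$ is the same throughout the window. By Jensen's inequality, each expected variation of $y^m$ is at most that of $u$. Lemma V.3 yields
$$R_m\le\operatorname{Reg}(u)+c\,\Xi.\tag{9}$$

**Step 3: descending one scale.** Fix $1\le j\le m$. Apply Lemma V.4 to $(y^{j-1}_z,y^j_z)$ to obtain $\delta_z$ and $\Gamma_z$. Both vanish outside the window. Center them:
$$\tilde\delta_z:=\delta_z-\mathbb E[\delta_z\mid\mathcal O_{j-1}(z)],\qquad\tilde\Gamma_z:=\Gamma_z-\mathbb E[\Gamma_z\mid\mathcal O_{j-1}(z)].$$
The difference $y^j_z-y^{j-1}_z$ is already centered, so it equals $\tilde\delta_z+\tilde\Gamma_z$.

The constraints in Lemma V.4(a) are convex, and their bounds are $\mathcal O_{j-1}(z)$-measurable. Hence both $\delta_z$ and its conditional mean satisfy them. Adding either vector to $y^{j-1}_z$ changes each slack by at most an $\varepsilon$ fraction. Since all $g_{z,i}\ge0$,
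$$|\langle h_z,\tilde\delta_z\rangle|\le2\varepsilon\,\ell_z(y^{j-1}_z).$$
Also $\mathbb E\langle x_z,\tilde\Gamma_z\rangle=0$, because $x_z$ is $\mathcal O_{j-1}(z)$-measurable. Therefore
$$R_{j-1}-R_j\le2\varepsilon R_{j-1}-\mathbb E\sum_z\langle n_z,\tilde\Gamma_z\rangle.\tag{10}$$

It remains to bound the variations of $\tilde\Gamma$. Let $z,z'$ be adjacent points in the same square of level $j-1$. They have the same $\mathcal O_{j-1}$ and the same $\mathcal O_j$. Lemma V.4(c) and Jensen's inequality give
$$\mathbb E\|\tilde\Gamma_z-\tilde\Gamma_{z'}\|\le40\,\mathbb E\|u_z-u_{z'}\|.\tag{11}$$

Next consider jumps between squares. On a row or column of one square, the norms at the two ends sum to at most twice the average norm plus the variation along that segment. Thus, for $V$ equal to either $V_{\rm time}$ or $V_{\rm space}$,
$$V(\tilde\Gamma)\le2V^{\rm in}(\tilde\Gamma)+\frac2{2^{j-1}}\sum_z\|\tilde\Gamma_z\|,\tag{12}$$
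where $V^{\rm in}$ counts only pairs inside a square.

By Lemma V.4(b) and (8), $\mathbb E\sum_z\|\tilde\Gamma_z\|\le c\,2^j\Lambda^2\bar D$. The factor $2^j$, which comes from the delay, cancels against the side length in (12). With (11), this gives
$$\mathbb EV_{\rm time}(\tilde\Gamma)\le c\Lambda^2\bar D,\qquad\mathbb EV_{\rm space}(\tilde\Gamma)\le80\bar S+c\Lambda^2\bar D.$$
Apply Lemma V.3 in (10), and use $\eta\nu\le1\le1/\eta$. The result is
$$(1-2\varepsilon)R_{j-1}\le R_j+c\,\Xi.\tag{13}$$

**Step 4: the smallest scale.** Apply (3) to each slack, multiply by $g_{z,i}\in[0,K]$, and sum:
$$R_{-1}-R_0\le\varepsilon R_{-1}+\frac K\varepsilon\,\mathbb E\sum_z\operatorname{KL}(y^0_z\|y^{-1}_z)+KMT(2N+1)\beta.$$
The last term is at most $1$. By (8) and $K\le1/\eta$, inequality (13) also holds for $j=0$.

Now iterate (13) and use (9). Since $(1-2\varepsilon)^{m+1}\ge1/2$,
$$\operatorname{Reg}(\pi)\le2\operatorname{Reg}(u)+c\Lambda\Xi.$$
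This holds for every spanning tree. Averaging over the tree and applying (4) proves (1) for the posterior-mean policy.

### C. Removing knowledge of the law

Fix $\eta$. There are finitely many possible demand histories. Hence the one-hop policies form a compact convex subset $\Pi$ of a finite-dimensional space.

Let $\omega$ denote a demand process satisfying Assumption A, together with a reference. Let $\Phi_\omega(\pi)$ be the left side of (1) minus its right side. This function is affine in $\pi$.

Take finitely many $\omega_1,\dots,\omega_k$ and a probability vector $p$. Draw an index from $p$, include it in $\mathcal H_0$, and run the corresponding process and reference. The mixture satisfies Assumption A, and its function is $\sum_ip_i\Phi_{\omega_i}$. By Part B, the minimum of this function over $\Pi$ is nonpositive.

The minimax theorem then gives one $\pi$ with $\Phi_{\omega_i}(\pi)\le0$ for every $i$. So the closed sets $\{\Phi_\omega\le0\}$ have the finite intersection property. By compactness they have a common point, which is the required policy. ∎

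## VI. Proof of Theorem III.2

In every construction, the random popularities are included in $\mathcal H_0$ and requests are independent given them. Assumption A therefore holds. Put $W:=T+S/C$.

**Sudden changes.** Let $k:=\min\{T,\lfloor D/(2M)\rfloor\}$. In each of the first $k$ slots, draw a file uniformly from $\{1,\dots,2C\}$, independently of the past. Every sBS receives $K$ requests for that file. The last file remains in demand afterwards.

The genie that stores only the requested file has turnover at most $2Mk\le D$ and zero mismatch. In each of the first $k$ slots, any policy stores at most half of the requested file in expectation. Its regret is thus at least $MKk/2\ge c\min\{MKT,KD\}$. This proves part 1 when $D\ge W/9$, since then $\sqrt{KDW}\le3KD$.

**One difficult epoch.** The next step is Assouad's argument [22]. Consider $g$ sBSs during $\tau$ slots. Each receives $K$ requests per slot, for a total of $n=gK\tau$. Put $\gamma:=\frac14\min\{1,\sqrt{C/n}\}$.

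Draw fresh independent uniform signs $\xi_1,\dots,\xi_C$. Each of the $n$ requests is for file $2i-1$ with probability $(1+\gamma\xi_i)/(2C)$, and for file $2i$ with probability $(1-\gamma\xi_i)/(2C)$.

The regret of a strategy $y$ at one sBS in one slot is at least
$$\frac{K\gamma}{2C}\sum_{i=1}^C\big[1-\xi_i(y_{2i-1}-y_{2i})\big].$$
Fix all signs in the construction except $\xi_i$. The two resulting laws of all requests in the network have relative entropy
$$\frac{n\gamma}C\log\frac{1+\gamma}{1-\gamma}\le\frac{8n\gamma^2}{3C}\le\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Each bracket therefore has mean at least $1/2$. The regret in this epoch is at least
$$\frac{n\gamma}4=\frac1{16}\min\{n,\sqrt{Cn}\}.\tag{14}$$

**Combining epochs.** Suppose that $D<W/9$. Form $p$ groups of $g$ sBSs as follows.

- If $S<4CT$, take $p=1$ and $g=M$.
- Otherwise take $p=\lfloor S/(4CT)\rfloor\le M/2$ and $g=1$. Choose sBSs $b$ with $\sum_{b':\,bb'\in E(G)}r_{bb'}\le4$. At least $M/2$ qualify, because these sums total $2(M-1)$. The remaining sBSs receive no requests, and their genie caches are empty.

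In both cases $pT\ge W/9>D$. Put $k:=\lfloor D/(2pgC)\rfloor$, so that $1\le k\le T$ and $pgCk\ge D/4$. Split time into $k$ epochs of length at least $T/(2k)$. Use the preceding construction independently for each group and epoch.

The genie's turnover is at most $2pgCk\le D$. Its mismatch is zero in the first case and at most $4CpT\le S$ in the second. By (14), the regret is at least
$$c\,pk\min\Big\{\frac{gKT}k,\sqrt{\frac{CgKT}k}\Big\}\ge c\min\big\{pKT,\sqrt{KD\,pT}\big\}\ge c\sqrt{KDW}.$$
Together with the bound from sudden changes, this proves part 1.

For part 2, let all sBSs share the signs in each of $k=\lfloor D/(2MC)\rfloor\le T$ epochs of length at least $T/(2k)$. The mismatch is zero. Each sBS sees only $K\tau$ requests from an epoch of length $\tau$. Choosing $\gamma$ for $n=K\tau$ makes (14) apply to each sBS separately. The regret is at least
$$cM\min\{KT,\sqrt{kCKT}\}\ge c\min\{MKT,\sqrt{KDMT}\}.\qquad∎$$

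## VII. Proof of Theorem III.4

Condition on the spanning tree, and fix a step size $\eta$ in the algorithm's grid. Define comparison weights $a^*_t$ by giving $(I,f,\eta,\pm1)$ the value $(\hat u_{I,f,t})^\pm$ and setting all other weights to zero. Then $a^*_t\in\mathcal A$ and $y_b(a^*_t)=u_{b,t}$.

The function $B$ is a Bregman divergence. First-order optimality of $a_{t+1}$ and the three-point identity give
$$\sum_b\langle x_{b,t},u_{b,t}-\pi_{b,t}\rangle\le B(a^*_t\|a_t)-B(a^*_t\|a_{t+1})+P(a^*_t)-P(a_{t+1})+Y_t,\tag{15}$$
where
$$Y_t:=\sum_b\langle x_{b,t},\pi_{b,t+1}-\pi_{b,t}\rangle-B(a_{t+1}\|a_t).$$

**Bounding $Y_t$.** Split $x=h+n$ as in Lemma V.1. Applying (2) with $g=-g_{z,i}/(2K)$ to each slack gives
$$\langle h_{b,t},\pi_{b,t+1}-\pi_{b,t}\rangle\le2K\operatorname{KL}(\pi_{b,t+1}\|\pi_{b,t})+\tfrac12\ell_{b,t}(\pi_{b,t})+\tfrac12K(2N+1)\beta.$$

The noise part is $\sum_e\sigma_en_{I_e,f_e,t}(a_{e,t+1}-a_{e,t})$. Applying (2) with $g=\sigma_e\eta_en_{I_e,f_e,t}/|I_e|$ bounds its $e$-th term by
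$$\frac{|I_e|}{\eta_e}\operatorname{kl}(a_{e,t+1}\|a_{e,t})+\frac{\eta_e\,n_{I_e,f_e,t}^2}{|I_e|}(a_{e,t}+\beta).$$
The last term has conditional mean at most $\eta_e\nu(a_{e,t}+\beta)$.

The divergence terms in these two bounds add up to $B(a_{t+1}\|a_t)$. Since $\nu\sum_e\eta_e\le16MN$, the terms containing $\beta$ total at most $5$ over all slots. Hence
$$\mathbb E\sum_tY_t\le\tfrac12\operatorname{Reg}(\pi)+\mathbb E\sum_tP(a_t)+5.$$
Because $a_1=0$, one has $\sum_tP(a_t)\le\sum_tP(a_{t+1})$. So the negative penalty terms in (15) absorb this sum.

**Bounding the comparison terms.** On $[0,N]^2$, $\operatorname{kl}$ is $\Lambda$-Lipschitz in its first argument. Put $a^*_0:=0=a_1$. Regrouping the sum and using (5),
$$\begin{aligned}\sum_t\big[B(a^*_t\|a_t)-B(a^*_t\|a_{t+1})\big]&\le\sum_t\big[B(a^*_t\|a_t)-B(a^*_{t-1}\|a_t)\big]\\&\le\Lambda\Big(6K+\frac{2J+1}\eta\Big)V_{\rm time}(u).\end{aligned}$$
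Also by (5), $\sum_tP(a^*_t)\le(J+1)\eta\nu V_{\rm space}(u)$.

The left side of (15), summed over $t$, has expectation $\operatorname{Reg}(\pi)-\operatorname{Reg}(u)$. Combine the bounds, average over the tree, and apply (4). With $W:=T+S(u)/C$,
$$\operatorname{Reg}(\pi)\le2\operatorname{Reg}(u)+c\Big[\frac{\Lambda^2(D(u)+1)}\eta+\Lambda\eta KW\Big].$$
Since $W\le2MT$, the grid contains a value within a factor of two of $\min\{1/K,\sqrt{\Lambda(D(u)+1)/(KW)}\}$. That value gives the theorem. ∎
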